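# Learning and Risk Aversion: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyarzun and Sarin characterized the learning rules that are never expected to take probability away from the actions that second order stochastically dominate all others. We give a short proof of their theorem in its original setting: finitely many actions, payoffs in a compact interval, a given completely mixed current behavior, and dominance between distributions with equal means. Sufficiency follows from one identity. Necessity follows from one tie-breaking step, with no division into cases. The same two devices show that, in this setting, monotonic risk aversion and super risk aversion, their two sufficient conditions for a rule to be risk averse, are equivalent.

## 1 Introduction

In the theory of choice, one lottery is safer than another with the same mean if it gives at least as much expected utility for every concave utility function (Rothschild and Stiglitz (1970)). A learner does not know the lotteries she faces. She tries an action, sees a payoff, and revises the probabilities with which she chooses. Which revisions move her, on average, towards the safest actions?

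Oyarzun and Sarin (2005), henceforth OS, answer this question for finitely many actions, payoffs in a compact interval and completely mixed current behavior. They call a learning rule *monotonically risk averse* if the expected change in the total probability of the safest actions is never negative. Their Proposition 6 says, in effect, that two conditions characterize these rules. First, behavior is not expected to change when all actions pay the same sure amount. Second, the updated probability of each unchosen action is convex in the payoff received. We take this to be their main theorem, and our purpose is to prove it simply.

The difficulty in the theorem comes from ties. The definition restricts only the *total* movement towards the safest actions, whereas the two conditions concern actions one at a time. OS deal with ties twice. To obtain the first condition they distinguish four cases, according to where a common payoff distribution puts its mass, and in three of these they perturb the environment twice in succession. They then reparametrize the rule and construct a further perturbation to obtain the second condition.

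We remove ties once, at the outset. Mixing *any* environment with a fixed one makes a designated safest action the only safest action. It follows that each safest action, taken by itself, has non-negative expected movement. Both conditions can then be read off from environments in which at most one action is risky. The four cases, the reparametrization and the further perturbation all disappear.

OS also study two other properties. A rule is *risk averse* if replacing an action's lottery by its mean never lowers the expected movement towards that action. It is *super risk averse* if, whenever the actions are completely ranked by riskiness, tomorrow's expected payoff distribution is at least as safe as today's. They characterize risk aversion, and show that monotonic risk aversion implies super risk aversion, which in turn implies risk aversion. We prove all of these statements. A summation by parts replaces their induction on the number of distinct distributions. We also show that super risk aversion implies monotonic risk aversion. This converse is not in OS, who regard the monotonic property as the more stringent one, and we have not seen it elsewhere.

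The framework comes from Börgers, Morales and Sarin (2004), who study the corresponding properties for expected payoffs; see also Oyarzun (2014). The idea of perturbing an environment and using the continuity of expected movement is in OS and, as we recall, already in Börgers et al. Oyarzun and Ruf (2009) obtain related characterizations for imitation and first order dominance. Our contribution to the main proof is to arrange the perturbation so that it is needed only once and works in every environment. A revised version of OS appeared as Oyarzun and Sarin (2013).[^1]

Section 2 sets out the model and Section 3 treats risk averse rules. Section 4 proves the main theorem and states the equivalence with super risk aversion, which is proved in the Appendix. Section 5 gives examples and Section 6 concludes. No result of the papers just cited is used in any proof.

[^1]: Our detailed comparison is with the 2005 text, whose numbering we use. We have not been able to check the proofs of the 2013 version against ours. As we recall it, that version also states the two conditions directly in terms of the learning rule, and the names "impartial" and "cross-convex" come from this line of work. We claim neither the formulation nor the names.

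## 2 Framework

There is a finite set $A$ of at least two actions. Payoffs lie in a non-degenerate compact interval $X$. An affine change of units affects none of the definitions below, so we take $X=[0,1]$. An *environment* $F=(F_a)_{a\in A}$ assigns to each action a probability distribution on $X$. We write $\delta_x$ for the distribution that pays $x$ with certainty.

Current behavior is a fixed probability vector $\sigma$ with $\sigma_a>0$ for all $a$. A *learning rule* is a map $L:A\times X\to\Delta(A)$, Borel measurable in the payoff. Here $L_{(b,x)}(a)$ is the probability of choosing $a$ tomorrow if $b$ is chosen today and pays $x$. The rule may depend on $\sigma$, and every statement below applies at each such $\sigma$ separately. We assume neither continuity nor monotonicity in $x$. The expected movement of probability on $a$ is

$$
f_F(a)=\sum_{b\in A}\sigma_b\int L_{(b,x)}(a)\,dF_b(x)-\sigma_a . \tag{1}
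$$

For $B\subseteq A$ let $f_F(B)=\sum_{a\in B}f_F(a)$. Note that $f_F(A)=0$ and that $f_F$ is affine in $F$.

A distribution $G$ *second order stochastically dominates* $H$, written $G\succeq H$, if $\int w\,dG\ge\int w\,dH$ for every concave $w:X\to\mathbb R$. As in OS, this entails equal means.[^2] By Jensen's inequality, $\delta_m\succeq H$ whenever $H$ has mean $m$. The set of safest actions, which may be empty, is

$$
A^*(F)=\{a\in A: F_a\succeq F_b\text{ for all }b\in A\}.
$$

[^2]: The same order results if one requires equal means and tests only continuous increasing concave functions. Indeed, a concave function on $[0,1]$ is the bounded pointwise limit of its piecewise linear interpolants on the dyadic grids. Each interpolant is concave, and becomes increasing when a suitable linear function is added.

## 3 Risk Averse Learning Rules

We begin with the weakest of the three properties.

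**Definition 1** *A learning rule is* risk averse *if, for every $F$ and $a$, replacing $F_a$ by the point mass at its mean, with the other distributions unchanged, does not lower the expected movement on $a$. It is* own-concave *if $L_{(a,x)}(a)$ is concave in $x$ for every $a$.*

**Proposition 1** (OS, Proposition 1) *Risk aversion of a learning rule is equivalent to own-concavity.*

**Proof.** If $F_a$ has mean $m$, then by (1) the replacement changes $f_F(a)$ by

$$
\sigma_a\Big[L_{(a,m)}(a)-\int L_{(a,x)}(a)\,dF_a(x)\Big].
$$

Own-concavity makes this non-negative, by Jensen's inequality. Conversely, non-negativity for all two-point distributions $F_a$ is the definition of concavity. ■

This is the argument of OS in condensed form. It is immediate because a single action is compared with itself. The properties in the next section compare different actions within one environment.

## 4 The Two Sufficient Conditions

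The first of these properties concerns the safest actions as a group.

**Definition 2** *A learning rule is* monotonically risk averse *if $f_F(A^*(F))\ge0$ for every environment $F$.*

**Definition 3** *A learning rule is* impartial *if $\sum_{b}\sigma_bL_{(b,x)}(a)=\sigma_a$ for all $a$ and $x$. It is* cross-convex *if $L_{(b,x)}(a)$ is convex in $x$ whenever $b\ne a$.*

We can now state and prove the main theorem.

**Proposition 2** (OS, Proposition 6) *The monotonically risk averse learning rules are exactly those that are impartial and cross-convex.*

**Proof.** Integrate the impartiality equation against any distribution $G$ and substitute for $\sigma_a$ in (1). This shows that every impartial rule satisfies

$$
f_F(a)=\sum_{b\in A}\sigma_b\int L_{(b,x)}(a)\,d(F_b-G)(x). \tag{2}
$$

*Sufficiency.* For $a\in A^*(F)$, take $G=F_a$ in (2). The term $b=a$ vanishes. Every other term is non-negative, since its integrand is convex and $F_a\succeq F_b$. Summing over $a\in A^*(F)$ gives $f_F(A^*(F))\ge 0$.

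*Necessity.* Let $a\in A^*(F)$. Let $E^a$ be the environment in which $a$ pays $1/2$ for sure and each other action pays $0$ or $1$ with equal probability. For $0<\varepsilon<1$, mix the two environments action by action:

$$
F^\varepsilon=(1-\varepsilon)F+\varepsilon E^a. \tag{3}
$$

Action $a$ dominates every other action in both $F$ and $E^a$, and hence in $F^\varepsilon$. For $w(x)=-x^2$ its advantage in $F^\varepsilon$ is at least $\varepsilon/4$, so no other action dominates it. Thus $A^*(F^\varepsilon)=\{a\}$, and

$$
0\le f_{F^\varepsilon}(a)=(1-\varepsilon)f_F(a)+\varepsilon f_{E^a}(a).
$$

Letting $\varepsilon\to0$, we conclude that

$$
f_F(a)\ge0\quad\text{for every }F\text{ and every }a\in A^*(F). \tag{4}
$$

Let all actions pay $x$ for sure. By (4) all expected movements are non-negative. They sum to zero, so each is zero. This is impartiality.

Now let one action $b$ have an arbitrary distribution $H$, with mean $m$, and let all others pay $m$ for sure. Every $a\neq b$ is safest, so (4) and (2) with $G=\delta_m$ give

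$$
0\le f_F(a)=\sigma_b\Big[\int L_{(b,x)}(a)\,dH(x)-L_{(b,m)}(a)\Big].
$$

For two-point distributions $H$, this is cross-convexity. ■

**Remark 1** OS state the theorem in other coordinates. Since $0<\sigma_a<1$, any rule can be written uniquely as

$$
L_{(a,x)}(a)=\sigma_a+(1-\sigma_a)u_{aa}(x),\qquad L_{(b,x)}(a)=\sigma_a-\sigma_a u_{ba}(x)\quad(b\ne a).
$$

Then

$$
\sum_b\sigma_bL_{(b,x)}(a)-\sigma_a=\sigma_a\Big[u_{aa}(x)-\sum_b\sigma_bu_{ba}(x)\Big].
$$

Impartiality is therefore their condition $u_{aa}=\sum_b\sigma_bu_{ba}$, and cross-convexity is their condition that $u_{ba}$ be concave for $b\neq a$. So Proposition 2 is their theorem in full.

The second property concerns the payoff distribution generated by behavior as a whole. An environment is *completely ordered* if any two of its distributions are comparable under $\succeq$.

**Definition 4** *A learning rule is* super risk averse *if $\sum_a(\sigma_a+f_F(a))F_a\succeq\sum_a\sigma_aF_a$ for every completely ordered environment $F$.*

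**Proposition 3** *The super risk averse learning rules are exactly those that are impartial and cross-convex. Hence super risk aversion and monotonic risk aversion are equivalent.*

The proof, given in the Appendix, again rests on (2) and (3). The "if" direction corresponds to the Appendix of OS. The "only if" direction strengthens their Proposition 5, which we recover next.

**Corollary 1** *A learning rule that is monotonically risk averse or super risk averse is risk averse.*

**Proof.** The rule is cross-convex, so $L_{(a,x)}(a)=1-\sum_{b\ne a}L_{(a,x)}(b)$ is concave in $x$. Apply Proposition 1. ■

## 5 Examples

The two conditions are easy to check for the standard rules discussed by OS.

**Example 1** For a measurable $u:X\to[0,1]$, let

$$
L_{(b,x)}(a)=\sigma_a+(\mathbf 1_{\{a=b\}}-\sigma_a)\,u(x).
$$

This rule is impartial, because $\sum_b\sigma_b(\mathbf 1_{\{a=b\}}-\sigma_a)=0$. It is cross-convex exactly when $u$ is concave. The rule of Cross (1973) has $u(x)=x$. That of Roth and Erev (1995) has $u(x)=x/(V+x)$, where $V>0$ is the sum of the current propensities. Both rules therefore have all three properties.

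OS show that a super risk averse rule must be impartial and own-concave. The next example shows that these two conditions are not sufficient.

**Example 2** Let $A=\{1,2,3\}$, let $\sigma$ be uniform, and put

$$
u_{12}=u_{21}=\frac{x^2}{2},\qquad u_{13}=u_{31}=u_{23}=u_{32}=x-\frac{x^2}{2}.
$$

Define $L_{(b,x)}(a)=(1-u_{ba}(x))/3$ for $a\ne b$, and give the remaining probability to the chosen action. The rule is impartial because $u_{ab}=u_{ba}$. The updated probability of the chosen action is $(1+x)/3$ for actions 1 and 2, and $(1+2x-x^2)/3$ for action 3. These functions are strictly increasing and concave, so the rule is risk averse. However, $L_{(2,x)}(1)$ is not convex.

To see the failure directly, let action 1 pay $1/2$ for sure. Let action 3 pay $1/4$ or $3/4$ with equal probability, and let action 2 pay $0,1/2,1$ with probabilities $1/4,1/2,1/4$. Then $F_1\succeq F_3\succeq F_2$, yet (2) gives $f_F(1)=-1/288$. So the rule is not monotonically risk averse. For $w(x)=-|x-1/2|$, action 1 has expected utility $0$ and the other two have $-1/4$. Expected utility thus changes by $f_F(1)/4<0$, so the rule is not super risk averse either.

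## 6 Conclusion

Expected movement is affine in the environment, and a tie for safest action can be broken in favor of any of the tied actions by mixing with a fixed environment. A requirement on the safest actions as a group is therefore a requirement on each of them. Once this is seen, the theorem of Oyarzun and Sarin reduces to the definition of convexity and the fact that probabilities sum to one. In their setting, the same approach shows that protecting the safest actions is equivalent to never making the expected payoff distribution worse for any concave utility function in completely ordered environments.

## APPENDIX

Here we prove Proposition 3. Given an environment $F$ and a concave $w$, write $W_a=\int w\,dF_a$. Super risk aversion says that

$$
\sum_a f_F(a)W_a\ge0\quad\text{for every completely ordered }F\text{ and every concave }w. \tag{5}
$$

*Sufficiency.* Let the rule be impartial and cross-convex. Label the actions so that $F_1\succeq\dots\succeq F_n$, and put $B_k=\{1,\dots,k\}$. Summing (2) over $a\in B_k$, with $G=F_k$, gives

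$$
f_F(B_k)=\sum_b\sigma_b\int\Big[\sum_{a\le k}L_{(b,x)}(a)\Big]\,d(F_b-F_k)(x).
$$

If $b>k$, the bracket is convex and $F_k\succeq F_b$. If $b\le k$, the bracket equals $1-\sum_{a>k}L_{(b,x)}(a)$, which is concave, and $F_b\succeq F_k$. Every term is therefore non-negative, and $f_F(B_k)\ge0$. Since $f_F(B_n)=0$ and $W_k\ge W_{k+1}$, summation by parts yields

$$
\sum_a f_F(a)W_a=\sum_{k=1}^{n-1}f_F(B_k)\,(W_k-W_{k+1})\ge0 .
$$

*Necessity.* Assume (5). Fix actions $a\ne b$ and payoffs $y\le z$ with $[y,z]\ne[0,1]$. Let $H$ be a distribution on $\{y,z\}$ with mean $m$. Let $F$ be the environment in which $b$ has distribution $H$ and all other actions pay $m$ for sure. We claim that $f_F(a)\ge0$.

Form $F^\varepsilon$ as in (3). It is completely ordered: $a$ is at the top, $b$ is at the bottom, and any remaining actions share one distribution in between. Since $[y,z]\neq[0,1]$, we can choose $t\in(0,1)$ with $t\le y$ or $t\ge z$. Put $w(x)=-|x-t|$.

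Because $w$ is affine on $[y,z]$, all actions have the same expected utility in $F$. In $E^a$, action $a$ has expected utility $-|1/2-t|$ and every other action has $-1/2$. So in $F^\varepsilon$ all actions other than $a$ have a common expected utility, which $a$ exceeds by $\varepsilon\min\{t,1-t\}>0$. As expected movements sum to zero, (5) becomes

$$
\varepsilon\min\{t,1-t\}\,f_{F^\varepsilon}(a)\ge0 .
$$

Hence $f_{F^\varepsilon}(a)\ge0$, and letting $\varepsilon\to0$ proves the claim.

Take $y=z$. The claim applies to every $a$, so when all actions pay the same sure amount, all expected movements are non-negative and hence zero. The rule is therefore impartial.

Now write $g(x)=L_{(b,x)}(a)$. The claim and (2), with $G=\delta_m$, give $\int g\,dH\ge g(m)$. Thus $g$ satisfies the convexity inequality at every triple $y<m<z$, except possibly those with $y=0$ and $z=1$.

The remaining triples follow from the others. Let $s(p,q)=(g(q)-g(p))/(q-p)$. Given $m\in(0,1)$, choose $r\in(m,1)$. The inequalities at the triples $(0,m,r)$ and $(m,r,1)$ give

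$$
s(0,m)\le s(m,r)\le s(m,1),
$$

and $s(0,m)\le s(m,1)$ is the convexity inequality at $(0,m,1)$. So $g$ is convex, and the rule is cross-convex.

The last sentence of Proposition 3 now follows from Proposition 2. ■
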